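# Nearly sample-optimal classical shadows for pure states from adaptive Clifford circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical shadows of an unknown $n$-qubit pure state $\rho$ when copies may be measured jointly but only Clifford gates are available. The goal is to estimate $\mathrm{Tr}(O\rho)$ to error $\epsilon$ for an observable $O$, revealed after the measurement, with $\|O\|=1$ and $\mathrm{Tr}(O^2)\le B$. Grier, Pashayan, and Schaeffer showed that a non-Clifford joint measurement reduces the cost from $O(B\epsilon^{-2})$ to $O(\sqrt B\epsilon^{-1}+\epsilon^{-2})$ copies. We show that Clifford circuits with intermediate measurements and feedforward need only $O(n\sqrt B\epsilon^{-1}\log(2B/\epsilon)+\epsilon^{-2})$ copies. The protocol obtains its non-Clifford gates from the unknown state: eight copies of any pure state yield an exact Toffoli state with probability at least $\frac38(1-F)$, where $F$ is the stabilizer fidelity. We also show that feedforward is necessary. For $B\ge2$ and $\epsilon\le1/4$, nonadaptive Clifford measurements need $\Omega(\min\{B\epsilon^{-2},2^{n/168}\})$ copies, even when they act on all copies at once. Once $n\ge168\log_2(B/\epsilon^2)$, they are therefore no better than independent random Clifford measurements, up to constants.

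## 1 Introduction

Which gates does a learner need in order to benefit from measuring many copies of a state together? We ask this for classical shadows, where copies of a $d$-dimensional state are measured first and an observable is chosen afterwards.

Huang, Kueng, and Preskill [2] solve this task with $O(B/\epsilon^2)$ copies by measuring each one in a random Clifford basis. For pure states, Grier, Pashayan, and Schaeffer [1] achieve $O(\sqrt B/\epsilon+1/\epsilon^2)$ with a joint measurement on the symmetric subspace. They prove this optimal up to a logarithm when $B\le\epsilon d$. Svetlichnyy [3] removed the logarithm and the restriction on $B$, for $\epsilon$ below a universal constant. Joint measurements also help for mixed states [4, 5, 6].

These joint measurements are not Clifford measurements. The third open problem of [1] asks how to implement the measurement used there, and whether a simpler one would serve. It also observes that single-copy stabilizer states have descriptions too short to be its outcomes. The best bound in [1] for Clifford measurements is $O(\min\{B/\epsilon^2,\sqrt{Bd}/\epsilon+1/\epsilon^2\})$. For $B=d$ and constant $\epsilon$, this is of order $d$, against an optimum of $\sqrt d$.

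We show that $O(\sqrt d\log^2d)$ copies suffice in that regime, with no non-Clifford gate and no supply of magic states. The idea is a dichotomy. If the state has a large overlap with some stabilizer state, that stabilizer state serves as a phase reference, and independent Clifford measurements already give the speedup. Otherwise, some copies can be converted into Toffoli gates, and these gates attach a phase reference to the other copies.

The closest precedent for the conversion is the universal magic state concentration of Rizzo and Leone [7]. They turn six or eight copies of an unknown *single-qubit* pure state into an exact CCZ state, which is Clifford equivalent to a Toffoli state. We give an eight-copy protocol for any number of qubits, with a success guarantee that does not depend on the dimension.

Our protocol chooses later gates using earlier measurement outcomes, and we prove that this is essential. Without it, in polynomially large dimension, Clifford circuits gain at most a constant factor from purity and joint measurement combined.

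### 1.1 The classical shadows task

Throughout, $d=2^n$, $1\le B\le d$, $0<\epsilon\le1$, and $\rho=|\psi\rangle\langle\psi|$ is pure. Following [1], let $\mathrm{Obs}(B)$ be the set of Hermitian $O$ with $\|O\|=1$ and $\mathrm{Tr}(O^2)\le B$.

**Definition (Classical shadows task).** A protocol has a measurement algorithm, which maps $\rho^{\otimes s}$ to a classical string, and an estimation algorithm, which maps that string and an observable $O$ to a number $E$. For every pure $\rho$ and every $O\in\mathrm{Obs}(B)$, we require $|E-\mathrm{Tr}(O\rho)|<\epsilon$ with probability at least $1-\delta$.

**Definition (Clifford protocols).** A *nonadaptive Clifford* measurement appends any number of qubits in the state $|0\rangle$, applies a Clifford unitary to the whole system, and measures in the computational basis. The unitary may be drawn from any distribution and is known to the estimator. An *adaptive Clifford* measurement may also measure qubits in the computational basis along the way, and choose later Clifford gates as a function of the outcomes.

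We write $\mathsf{NC\text{-}Shadows}(B,\epsilon,\delta)$ and $\mathsf{AC\text{-}Shadows}(B,\epsilon,\delta)$ for the least number of copies in these two models. Classical computation and quantum memory are not restricted.

### 1.2 Summary of results

**Theorem 1.** For $0<\delta\le1/4$,
$$\mathsf{AC\text{-}Shadows}(B,\epsilon,\delta)=O\left(\left(\frac{n\sqrt B}{\epsilon}\log\frac{2B}{\epsilon}+\frac1{\epsilon^2}\right)\log\frac1\delta\right).$$

For constant $\delta$ and small enough $\epsilon$, this is within a factor $O(n\log(2B/\epsilon))$ of the lower bound for arbitrary measurements [1, 3]. It is optimal up to constants whenever the $1/\epsilon^2$ term dominates.

**Theorem 2.** For $B\ge2$ and $\epsilon\le1/4$,
$$\mathsf{NC\text{-}Shadows}(B,\epsilon,1/4)=\Omega\left(\min\left\{\frac B{\epsilon^2},\,d^{1/168}\right\}\right).$$

When $B/\epsilon^2\le d^{1/168}$, this matches the upper bound of [2]. We have not optimized the exponent. Some restriction on the dimension is needed, because the independent measurement protocol of [1] is nonadaptive and Clifford. Taking $B=d^{1/168}$ and constant $\epsilon$, the two theorems show that feedforward reduces the number of copies from $\Theta(B)$ to $O(\sqrt B\log^2B)$.

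The main ingredient of Theorem 1 may be useful elsewhere. Let $F(\psi)=\max_\chi|\langle\chi|\psi\rangle|^2$, where $\chi$ ranges over stabilizer states. Let $|\mathrm{Tof}\rangle=\frac12\sum_{x,y\in\{0,1\}}|x,y,xy\rangle$.

**Theorem 3.** There is an adaptive Clifford circuit which, given eight copies of an unknown $n$-qubit pure state $\psi$, either reports failure or outputs $|\mathrm{Tof}\rangle$ exactly. It succeeds with probability at least $\frac38(1-F(\psi))$.

Section 3 proves Theorems 1 and 3. Section 4 proves Theorem 2, with one combinatorial estimate deferred to Appendix A.

## 2 Preliminaries

A *register* consists of $n$ qubits. We label its Hermitian Pauli operators $P_a$ by $a\in V=\mathbb F_2^{2n}$ and write $[a,b]$ for the symplectic form. Thus $P_aP_b=(-1)^{[a,b]}P_bP_a$, and $P_aP_b=\omega P_{a+b}$ with $\omega^2=(-1)^{[a,b]}$. Paulis on $s$ registers are labeled by $V^s$, and $U^\perp$ denotes a symplectic complement.

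A subspace is *isotropic* if its Paulis commute. The largest dimension of an isotropic subspace of $U$ is
$$\iota(U)=\tfrac12\big(\dim U+\dim(U\cap U^\perp)\big).$$
Hence $\iota$ is additive over subspaces supported on disjoint registers, and $\iota(U)\le nm$ if $U$ is supported on $m$ registers.

Let $W_\pi$ permute registers according to $\pi$. The swap is $W_{(12)}=d^{-1}\sum_aP_a\otimes P_a$. The *Bell states* are the joint eigenvectors of the operators $P_a\otimes P_a$, so they are also $\pm1$ eigenvectors of the swap.

**Fact 1 ([2]).** A uniformly random Clifford measurement of a multi-qubit state $\sigma$ gives a Hermitian *snapshot* $\hat\sigma$ with $\mathbb E\hat\sigma=\sigma$ and $\mathrm{Var}\,\mathrm{Tr}(A\hat\sigma)\le3\,\mathrm{Tr}(A^2)$ for Hermitian $A$. By median of means, $O(\log M)$ snapshots estimate the fidelities with $M$ given pure states to any constant accuracy and confidence.

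Splitting an arbitrary matrix into Hermitian and anti-Hermitian parts, we see that the average $\bar\sigma$ of $N$ snapshots satisfies
$$\mathbb E\,|\langle w|(\bar\sigma-\sigma)|w'\rangle|^2\le\frac3N\|w\|^2\|w'\|^2\qquad\text{for all fixed }w,w'.\tag{1}$$

**Fact 2 (Gate teleportation [10]).** An adaptive Clifford circuit can apply one exact Toffoli gate by consuming one copy of $|\mathrm{Tof}\rangle$.

## 3 Adaptive Clifford Upper Bound

The plan is to estimate the vector $|\psi\rangle$ twice, independently and with the same global phase, and to evaluate $O$ between the two estimates. To fix the phase we use *anchored copies*
$$|\Psi_\theta\rangle=\frac{|0\rangle|0^n\rangle+e^{i\theta}|1\rangle|\psi\rangle}{\sqrt2},$$
where $\theta$ is unknown but common to all of them. Lemma 5 prepares these with Toffoli gates, which Theorem 3 supplies. The algorithms below achieve error $O(\epsilon)$, and we rescale $\epsilon$ at the end.

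**Algorithm 1 (Measurement).**

1. Set $N=\lceil6000\sqrt B/\epsilon\rceil$ and $K=N+\lceil1500/\epsilon^2\rceil$. Let $t=O(nN\log N)$ be the number of Toffoli gates that Lemma 5 needs for $2N$ anchored copies.
2. Take $O(n^2)$ *pilot* snapshots of $\rho$. Take two more batches of $K$ snapshots, with averages $\bar\rho$ and $\bar\rho'$.
3. Run the circuit of Theorem 3 on fresh copies $600t$ times. If fewer than $t$ runs succeed, set $v=v'=0$ and skip Step 4.
4. Prepare $2N$ anchored copies and take a snapshot of each. Let $\bar\sigma$ be the average of the first $N$ snapshots, and set $|v\rangle=2(\langle1|\otimes I)\bar\sigma|0^{n+1}\rangle$. Define $v'$ in the same way from the other $N$.
5. Output the pilot snapshots, $\bar\rho$, $\bar\rho'$, $v$, and $v'$.

**Algorithm 2 (Estimation, for $0\preceq O\preceq I$).**

1. Use the pilot snapshots to estimate the fidelity of $\rho$ with every stabilizer state to within $1/8$. If some estimate is at least $3/8$, choose such a state $\chi$ and return $\mathrm{Re}\,\langle\chi|\bar\rho O\bar\rho'|\chi\rangle/\langle\chi|\bar\rho|\chi\rangle$.
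2. Otherwise let $Y=\langle v|O|v'\rangle$. If $|Y|\le\epsilon\sqrt B$, return $\mathrm{Re}\,Y$.
3. Otherwise return $\mathrm{Re}\big(\langle v|O\bar\rho O|v'\rangle/Y\big)$.

If the denominator in Step 1 vanishes, the algorithm returns $0$.

### 3.1 Toffoli states from eight copies

The operators $Q_a=P_a^{\otimes4}$ satisfy $Q_aQ_b=Q_{a+b}$. Their joint eigenprojectors are
$$\Pi_x=\frac1{d^2}\sum_a(-1)^{[a,x]}Q_a,\qquad Q_a\Pi_x=(-1)^{[a,x]}\Pi_x\qquad(x\in V).$$
Put $|\phi_x\rangle=\Pi_x|\psi\rangle^{\otimes4}$ and $q(x)=\|\phi_x\|^2$. This is the Bell difference sampling distribution of Gross, Nezami, and Walter [8]. We use the fact that the post-measurement state has two further known stabilizers.

**Lemma 4.** The vector $\phi_x$ is fixed by $P_x\otimes P_x\otimes I\otimes I$ and by $P_x\otimes I\otimes P_x\otimes I$.

*Proof.* Since $P_{x+a}^{\otimes2}=(-1)^{[a,x]}P_x^{\otimes2}P_a^{\otimes2}$,
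$$W_{(12)(34)}=\frac1{d^2}\sum_{x,a}P_{x+a}^{\otimes2}\otimes P_a^{\otimes2}=\sum_x(P_x\otimes P_x\otimes I\otimes I)\,\Pi_x .$$
The left side commutes with $\Pi_x$ and fixes $|\psi\rangle^{\otimes4}$, so it fixes $\phi_x$. The second claim follows from $W_{(13)(24)}$ in the same way. ∎

*Proof of Theorem 3.* Divide the copies into two blocks of four. The input is $\sum_{x,y}\phi_x\otimes\phi_y$.

*Learning an unordered pair.* Measure $Q_a\otimes Q_a$ for $a$ in a basis of $V$. This reveals $\Delta=x+y$. Then measure $Q_a\otimes I$ for $a$ in a basis of $\Delta^\perp$. This reveals $x$ modulo $\Delta$, so we learn exactly the unordered pair $\{x,y\}$.

Report failure if $[x,y]=0$. Otherwise the remaining state is proportional to
$$\phi_x\otimes\phi_y+\phi_y\otimes\phi_x.$$

*Isolating four qubits.* The Paulis $P_x\otimes P_x\otimes I\otimes I$ and $P_y\otimes I\otimes P_y\otimes I$ anticommute, and both commute with $Q_x\ne I$. So some Clifford unitary $D$ on a block conjugates $Q_x$ to $Z_1$ and these two Paulis to $Z_2$ and $X_2$, respectively. We have $Q_x\phi_x=\phi_x$ and $Q_x\phi_y=-\phi_y$. With Lemma 4, this gives
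$$D\phi_x=|0\rangle|0\rangle|\alpha\rangle,\qquad D\phi_y=|1\rangle|+\rangle|\beta\rangle$$
for unknown vectors $\alpha,\beta$ on $4n-2$ qubits.

Apply $D$ to both blocks, and measure the two sets of $4n-2$ qubits jointly in the Bell basis. An outcome $\Phi$ satisfies $\langle\Phi|\beta,\alpha\rangle=\pm\langle\Phi|\alpha,\beta\rangle$, with a sign determined by $\Phi$. The unknown amplitude therefore factors out, leaving
$$|0,0,1,+\rangle\pm|1,+,0,0\rangle .$$

Correct the sign with $Z_1$. A CNOT from the first qubit to the third puts the third in state $|1\rangle$, and we discard it. What remains is the uniform superposition of $000,001,100,110$. Its three nonzero strings form a basis of $\mathbb F_2^3$, as do the three nonzero strings $010,100,111$ of $|\mathrm{Tof}\rangle$. A CNOT circuit maps one basis to the other.

*Success probability.* Write $\langle P\rangle=\langle\psi|P|\psi\rangle$. Since $\sum_yq(y)(-1)^{[x,y]}=\langle P_x\rangle^4$, the success probability is
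$$p=\Pr_{x,y\sim q}\big[[x,y]=1\big]=\tfrac12\Big(1-\sum_xq(x)\langle P_x\rangle^4\Big).$$
Up to normalization, this is the Bell magic of Haug and Kim [9]. We bound it by the argument used for stabilizer testing in [8].

Anticommuting Paulis satisfy $\langle P\rangle^2+\langle P'\rangle^2\le1$. Hence all $a$ with $\langle P_a\rangle^2>1/2$ lie in one isotropic subspace $\Lambda$ of dimension $n$. If $\{\chi_z\}$ is its eigenbasis, then
$$q(\Lambda)=\frac1d\sum_{a\in\Lambda}\langle P_a\rangle^4\le\frac1d\sum_{a\in\Lambda}\langle P_a\rangle^2=\sum_z|\langle\chi_z|\psi\rangle|^4\le F(\psi).$$
Outside $\Lambda$ we have $\langle P_x\rangle^4\le1/4$. So $\sum_xq(x)\langle P_x\rangle^4\le\frac14+\frac34F(\psi)$, which gives $p\ge\frac38(1-F(\psi))$. ∎

### 3.2 Analysis

We first prepare the anchored copies. Trading copies of a state for superpositions with a common random phase is a familiar idea from the theory of reference frames [13] and from quantum cryptography [14]. Running a recorded sorting network backwards is a technique of Berry et al. [12].

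**Lemma 5.** For $m\ge2$, an adaptive Clifford circuit with $O(nm\log m)$ Toffoli gates maps $\rho^{\otimes m}$ exactly to $\mathbb E_\theta|\Psi_\theta\rangle\langle\Psi_\theta|^{\otimes m}$, where $\theta$ is uniform on $[0,2\pi)$.

*Proof.* Prepare $m$ flag qubits in $|+\rangle^{\otimes m}$ and sort them with a network of $O(m\log m)$ comparators [11]. Each comparator records in a fresh qubit whether its two flags are out of order, and then swaps them conditioned on the record. Measure the sorted flags, obtaining $1^k0^{m-k}$. Attach a data register to each flag, holding $\psi$ for the first $k$ flags and $|0^n\rangle$ for the others.

Now run the network backwards, swapping the data registers together with their flags and uncomputing the records. In every branch, a data register holds $\psi$ exactly when its flag is $1$. Writing $\psi_0=|0^n\rangle$ and $\psi_1=\psi$, the unnormalized output is
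$$|D_k\rangle=2^{-m/2}\sum_{b\in\{0,1\}^m:\ |b|=k}\ \bigotimes_i|b_i\rangle|\psi_{b_i}\rangle .$$
Forgetting $k$ leaves $\sum_k|D_k\rangle\langle D_k|$. This is the claimed state, because $|\Psi_\theta\rangle^{\otimes m}=\sum_ke^{ik\theta}|D_k\rangle$. Each comparator costs $O(n)$ Toffoli gates. ∎

Call a random vector $x+\xi$ a *$\gamma$-sketch* of a fixed vector $x$ if $\mathbb E|\xi\rangle\langle\xi|\preceq\gamma I$.

**Lemma 6.** Let $x+\xi$ and $x+\xi'$ be independent $(\eta/500)$-sketches of $x$. Let $0\preceq O\preceq I$ and $\mathrm{Tr}(O^2)\le B$. With probability at least $0.99$,
$$|\langle\xi|O|x\rangle|^2,\ |\langle x|O|\xi'\rangle|^2\le\eta\langle x|O|x\rangle,\qquad|\langle\xi|O|\xi'\rangle|\le\eta\sqrt B,\qquad\|O\xi\|^2,\ \|O\xi'\|^2\le\eta B.$$

*Proof.* Put $\gamma=\eta/500$. Then $\mathbb E|\langle\xi|O|x\rangle|^2\le\gamma\|Ox\|^2\le\gamma\langle x|O|x\rangle$ and $\mathbb E\|O\xi\|^2\le\gamma B$, and likewise for $\xi'$. By independence, $\mathbb E|\langle\xi|O|\xi'\rangle|^2\le\gamma^2B$. Apply Markov's inequality five times. ∎

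**Lemma 7.** Let $\epsilon\le1/8$, $0\preceq O\preceq I$, and $\mathrm{Tr}(O^2)\le B$. With probability at least $0.96$, Algorithm 2 is within $34\epsilon$ of $\mu=\mathrm{Tr}(O\rho)$.

*Proof.* There are $2^{O(n^2)}$ stabilizer states, so by Fact 1 all pilot estimates are accurate with probability at least $0.99$. Fix such a pilot outcome. It is independent of all the other data.

*Case 1: Step 1 finds $\chi$.* Then $f=|\langle\chi|\psi\rangle|^2\ge1/4$. By (1), $\bar\rho\chi$ and $\bar\rho'\chi$ are independent $(3/K)$-sketches of $x=\rho\chi$, and $\langle x|O|x\rangle=f\mu$. Apply Lemma 6 with $\eta=1500/K\le\min\{\epsilon^2,\epsilon/\sqrt B\}$. The numerator in Step 1 is then within $3\epsilon$ of $f\mu$.

By (1), the denominator is within $\epsilon$ of $f$ except with probability $1/500$. In particular it is at least $1/8$, so the ratio is within $32\epsilon$ of $\mu$.

*Case 2: Step 1 finds nothing.* Then $F(\psi)\le1/2$. By Theorem 3, the expected number of runs needed for $t$ Toffoli states is at most $16t/3$. So $600t$ runs suffice with probability at least $0.99$. Condition on this event and on the phase $\theta$ in Lemma 5.

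By (1), $v$ and $v'$ are independent $(12/N)$-sketches of $x=e^{i\theta}\psi$. Apply Lemma 6 with $\eta=\epsilon/\sqrt B$, and write
$$Y=\mu+\alpha+\beta+\zeta,\qquad\alpha=\langle\xi|O|x\rangle,\quad\beta=\langle x|O|\xi'\rangle,\quad\zeta=\langle\xi|O|\xi'\rangle.$$
Since $B\ge1$,
$$|Y-\mu|\le2\sqrt{\eta\mu}+\epsilon\le\mu/2+3\eta B,\qquad\text{and so}\qquad\mu\le2|Y|+6\eta B.\tag{2}$$
The threshold in Step 2 equals $\eta B$. If $|Y|\le\eta B$, then $\mu\le8\eta B$, and (2) gives $|Y-\mu|\le7\epsilon$.

If $|Y|>\eta B$, then $\mu\le8|Y|$. Because $\rho=|x\rangle\langle x|$,
$$\langle v|O\rho O|v'\rangle=(\mu+\alpha)(\mu+\beta)=\mu Y+\alpha\beta-\mu\zeta,$$
which is within $2\epsilon\mu\le16\epsilon|Y|$ of $\mu Y$. By (1), except with probability $1/500$, replacing $\rho$ by $\bar\rho$ changes this quantity by at most
$$\epsilon\|Ov\|\|Ov'\|\le\epsilon(2\mu+2\eta B)\le18\epsilon|Y|.$$
Dividing by $Y$ gives error at most $34\epsilon$. In either case the failure probabilities sum to less than $0.04$. ∎

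*Proof of Theorem 1.* If $n>\sqrt B/\epsilon$, the protocol of [2] already meets the bound, since $B/\epsilon^2<n\sqrt B/\epsilon$. Otherwise $n^2\le n\sqrt B/\epsilon$, and Algorithm 1 uses
$$O(n^2+K+t+N)=O\left(\frac{n\sqrt B}\epsilon\log\frac{2B}\epsilon+\frac1{\epsilon^2}\right)$$
copies. By Fact 2, it is an adaptive Clifford measurement.

Run it with $\epsilon/70$ in place of $\epsilon$. Given $O\in\mathrm{Obs}(B)$, apply Algorithm 2 to the positive and negative parts of $O$ and subtract the results. By Lemma 7, the error is less than $\epsilon$ with probability at least $0.92$. The median of $O(\log(1/\delta))$ independent repetitions fails with probability at most $\delta$. ∎

### 3.3 Discussion

The quadratic estimator of [1] multiplies two snapshots and uses $\rho^2=\rho$. Its variance contains a term $Bd/s^2$. Our estimator instead inserts a known rank-one projector between the snapshots and uses $\rho|\chi\rangle\langle\chi|\rho=f\rho$, which removes the factor $d$. The joint operations are needed only to make such a projector available with $f$ bounded below.

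The measurement phase takes time polynomial in $n$ and the number of copies. We make no efficiency claim for the estimation phase, which searches over all stabilizer states.

## 4 Nonadaptive Clifford Lower Bound

We draw the unknown state from a random subspace of dimension $R\approx\min\{B/\epsilon^2,d^{1/168}\}$. A valid classical shadow lets the estimator recognize that subspace when it is revealed later. We show that a nonadaptive Clifford measurement of $s\ll R$ copies has an outcome almost independent of the subspace.

The outcome need not be close to uniform. A Bell measurement on two copies, for example, detects that the state is pure. We therefore identify the pairs of copies on which the measurement resembles a Bell measurement, and expand around a reference state that is symmetric on those pairs.

### 4.1 Commuting Pauli measurements

For an isotropic subspace $L$, let $\{E_z\}$ be the joint eigenprojectors of its Paulis, and define $\|X\|_L=\sum_z|\mathrm{Tr}(E_zX)|$. The Cauchy–Schwarz inequality and Parseval's identity give
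$$\|X\|_L^2\le\sum_{a\in L}|\mathrm{Tr}(P_aX)|^2.\tag{3}$$

Any POVM contained in the span of $\{P_a:a\in L\}$ is a classical post-processing of $\{E_z\}$, since its elements are nonnegative combinations of the $E_z$. This covers every fixed nonadaptive Clifford circuit, as is also shown in [15]. Indeed, its effects on data and ancillas are combinations of commuting Paulis $P\otimes P'$. Evaluating the ancillas in $|0\cdots0\rangle$ keeps only terms with $P'$ diagonal, and the corresponding operators $P$ commute.

Let $M$ be a *matching*, meaning a set of disjoint pairs of registers. Let $U_M$ consist of the labels with $a_i=a_j$ for all $\{i,j\}\in M$ and with zero entries on all unmatched registers. Then $U_M$ is isotropic of dimension $2n|M|$, and $U_M^\perp$ is defined by the equations $a_i=a_j$ alone. Set
$$r_L(M)=2n|M|-\dim(L\cap U_M).$$
Thus $r_L(M)=0$ when $L$ includes a Bell measurement on each pair of $M$.

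Let $L/M$ be obtained from $L\cap U_M^\perp$ by deleting the matched registers. It is isotropic, and successive deletions satisfy $(L/M)/M'=L/(M\cup M')$.

**Lemma 8.** Let $L$ be isotropic, and let $M,M'$ be matchings on disjoint sets of registers.

1. The codimension of $L\cap U_M^\perp$ in $L$ is at most $r_L(M)$. Also, $\dim(L/M)\ge\dim L-2n|M|$.
2. $r_L(M\cup M')-r_L(M)=r_{L/M}(M')\le r_L(M')$.
3. If $\Phi$ is a product of Bell states on the pairs of $M$, then $\|\Phi\otimes X\|_L\le\|X\|_{L/M}$.

*Proof.* (1) The space $L$ is already orthogonal to $L\cap U_M$, so orthogonality to $U_M$ imposes at most $r_L(M)$ further equations. Deletion has kernel $L\cap U_M$, which gives the second claim.

(2) Deletion maps $L\cap U_{M\cup M'}$ onto $(L/M)\cap U_{M'}$ with kernel $L\cap U_M$. This is the equality. The inequality holds because $L\cap U_{M'}\subseteq L/M$.

(3) A Bell state gives $P_a\otimes P_b$ expectation zero unless $a=b$. So the POVM induced on the unmatched registers lies in the span of the Paulis of $L/M$. ∎

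Now fix an isotropic $L\subseteq V^s$, and choose a matching $M$ that minimizes $r_L(M)-n|M|/8$. Call the unmatched registers *singles*. For $J\subseteq M$, let $L_J=L/(M\setminus J)$. It lives on the set $S_J$ consisting of the singles and the registers of $J$. Minimality and Lemma 8(2) give
$$r_{L_J}(J)\le n|J|/8,\tag{4}$$
$$r_{L_J}(M')\ge r_{L/M}(M')\ge n|M'|/8\quad\text{for every matching }M'\text{ of singles}.\tag{5}$$

### 4.2 States from a random subspace

Let $G$ be a $d\times R$ matrix of independent centered complex Gaussians of variance $1/d$. Let $u$ be a Haar random unit vector in $\mathbb C^R$. Define
$$g=Gu,\qquad\Gamma=|g\rangle\langle g|,\qquad\tau_G=\mathbb E_u\Gamma^{\otimes s}.$$
The operator $\sigma=\mathbb E\,\Gamma^{\otimes2}=(I+W_{(12)})/d^2$ is a nonnegative combination of Bell states, with trace $1+1/d$. Our reference operator $\tau_*$ places $\sigma$ on each pair of $M$ and $I/d$ on each single. It does not depend on $G$.

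**Lemma 9.** Let $\lambda=10^{-4}$. If $R\le d^{1/168}$ and $s\le\lambda R$, then $\mathbb E_G\|\tau_G-\tau_*\|_L\le0.03$.

*Proof.* Expand each matched pair around $\sigma$:
$$\tau_G=\sum_{J\subseteq M}\sigma^{\otimes(M\setminus J)}\otimes X_J,\qquad X_J=\mathbb E_u\big[(\Gamma^{\otimes2}-\sigma)^{\otimes J}\otimes\Gamma^{\otimes\text{singles}}\big].$$
Let $\Sigma_J=\mathbb E_G\sum_{a\in L_J}\mathrm{Tr}(P_aX_J)^2$. Lemma 8(3) and inequality (3) give
$$\mathbb E_G\|\tau_G-\tau_*\|_L\le(1+1/d)^s\Big(\sqrt{\Sigma_\emptyset-1}+\sum_{J\ne\emptyset}\sqrt{\Sigma_J}\Big).\tag{6}$$
For the first term, subtracting the maximally mixed state from $X_\emptyset$ changes the expected sum of squares to $\Sigma_\emptyset-2\,\mathbb E\,\mathrm{Tr}X_\emptyset+1$. Jensen's inequality gives $\mathbb E\,\mathrm{Tr}X_\emptyset\ge1$.

*Expansion in permutations.* Take a second copy $S_J'=\{i':i\in S_J\}$ of the registers. For a permutation $\pi$ of $S_J\sqcup S_J'$, let $k(\pi)$ count the points of $S_J$ that it sends into $S_J'$. Call $\pi$ *admissible* if, for each $\{i,j\}\in J$, it preserves neither the set $\{i,j\}$ nor the set $\{i',j'\}$. Wick's formula gives
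$$\mathbb E_G[X_J\otimes X_J]=d^{-2|S_J|}\sum_{\pi\text{ admissible}}w_{k(\pi)}W_\pi,$$
where, for independent $u$ and $u'$,
$$w_k=\mathbb E|\langle u|u'\rangle|^{2k}=\binom{R+k-1}{k}^{-1}\le\frac{k!}{R^k}.$$
Only admissible permutations remain because replacing $\Gamma^{\otimes2}$ by $\sigma$ on a collection of pairs selects exactly the permutations preserving each of them. The subtractions in $X_J$ thus perform inclusion–exclusion.

Give both $i$ and $i'$ the label $a_i$. Let $U_\pi$ be the space of those $a$ whose labels sum to zero around every cycle of $\pi$. If $\pi$ has $c(\pi)$ cycles, then $|\mathrm{Tr}((P_a\otimes P_a)W_\pi)|$ equals $d^{c(\pi)}$ for $a\in U_\pi$ and vanishes otherwise. Hence
$$\Sigma_J\le\sum_{\pi\text{ admissible}}w_{k(\pi)}T(\pi),\qquad T(\pi)=d^{c(\pi)-2|S_J|}\,|L_J\cap U_\pi|.$$

Call a single $i$ *good* if $\pi$ preserves $\{i,i'\}$. Call a pair $\{i,j\}\in J$, and both of its registers, *good* if $\pi$ contains the cycles $(i\,i')(j\,j')$ or the cycles $(i\,j')(j\,i')$. All other registers of $S_J$ are *bad*, and $b(\pi)$ denotes their number. Lemma 10 in Appendix A shows that
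$$T(\pi)\le d^{-b(\pi)/56}.\tag{7}$$

*Counting.* Write $m=|J|$. Consider the permutations with $b$ bad registers in which exactly $\ell$ good singles $i$ form a transposition $(i\,i')$. Their number is at most
$$\binom sb(2b)!\cdot2^m\binom s\ell\le(2s^2)^b\,2^m\,\frac{s^\ell}{\ell!}.$$
The good registers contribute between $2m+\ell-b$ and $2m+\ell$ to $k(\pi)$. Since $w_k$ is nonincreasing in $k$,
$$w_{k(\pi)}\le R^b\,\frac{(2m+\ell)!}{R^{2m+\ell}}\le R^b\Big(\frac3R\Big)^{2m+\ell}(m!)^2\,\ell!.$$
Combining these bounds with (7),
$$\Sigma_J\le\frac{18^m(m!)^2}{R^{2m}}\sum_{\ell\ge0}\Big(\frac{3s}R\Big)^\ell\sum_{b\ge0}\big(2s^2Rd^{-1/56}\big)^b\le(1+4\lambda)\Big(\frac{5^m\,m!}{R^m}\Big)^2.$$
Here we used $3s/R\le3\lambda$ and $2s^2Rd^{-1/56}\le2\lambda^2$.

There are at most $(s/2)^m/m!$ sets $J$ of size $m$. So (6) is at most $(1+1/d)^s(2\sqrt\lambda+3\lambda)\le0.03$. ∎

### 4.3 Proof of Theorem 2

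Set
$$R=\Big\lfloor\min\Big\{\frac{B-1}{16\epsilon^2},\,d^{1/168}\Big\}\Big\rfloor\ge1.$$
Every valid protocol uses at least one copy. Suppose that a valid nonadaptive Clifford protocol uses $s\le\lambda R$ copies, so that $R\ge10^4$. Give it the pure state $\rho=\Gamma/\|g\|^2$. Let $z$ be its outcome, including its choice of circuit.

*The outcome is almost independent of $G$.* Normalizing $\Gamma$ has little effect:
$$\big(\mathbb E\|\rho^{\otimes s}-\Gamma^{\otimes s}\|_1\big)^2\le\mathbb E\|g\|^{4s}-1=\prod_{i=0}^{2s-1}(1+i/d)-1\le10^{-4}.$$
Apply Lemma 9 to each fixed circuit, and average over the circuit. The law of $(G,z)$ is then within $L^1$ distance $0.04$ of the product of the law of $G$ with a fixed measure. By taking the marginal of $z$, the same holds for $(G',z)$, where $G'$ is an independent copy of $G$. So $(G,z)$ and $(G',z)$ have total variation distance at most $0.04$.

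*The estimator distinguishes them.* Let $\nu=\min\{1,\sqrt{(B-1)/R}\}$, so that $\nu\ge4\epsilon$ and $\nu R\ge1$. Let $\Pi_G$ project onto the range of $G$. Let $w_G$ be a unit vector orthogonal to that range, chosen as a function of $G$. Then
$$O_G=\nu\,\Pi_G+|w_G\rangle\langle w_G|\in\mathrm{Obs}(B).$$
Since $\mathrm{Tr}(O_G\rho)=\nu$, the estimate for $O_G$ exceeds $\nu/2$ with probability at least $3/4$.

On the other hand, $\mathbb E\,\mathrm{Tr}(O_{G'}\rho)=(\nu R+1)/d\le2\nu R/d$. By Markov's inequality, $\mathrm{Tr}(O_{G'}\rho)\le\nu/4$ except with probability $8R/d\le0.01$. So the estimate for $O_{G'}$ exceeds $\nu/2$ with probability at most $0.26$.

This contradicts the total variation bound. Therefore $s>\lambda R=\Omega(\min\{B/\epsilon^2,d^{1/168}\})$. ∎

## 5 Open Problems

First, we have not determined whether the factor $n$ in Theorem 1 is necessary. It comes from the controlled swaps of whole registers in Lemma 5.

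Second, Theorem 2 is tight only when the dimension is a large polynomial in $B/\epsilon^2$. Can $d^{1/168}$ be replaced by $d$?

Third, our protocol uses feedforward repeatedly, while the lower bound forbids it altogether. Would a constant number of rounds give the same speedup?

Finally, Lemma 4 relies on exact purity. It would be useful to know how much noise in the copies the protocol can tolerate if its Toffoli states are distilled before use.

## A Permutation bounds

We keep the notation of Section 4 and prove (7).

**Lemma 10.** For every $J\subseteq M$ and every admissible $\pi$, we have $T(\pi)\le d^{-b(\pi)/56}$.

*Proof.* Form a multigraph whose vertices are the cycles of $\pi$. Each register $i$ is an edge joining the cycle of $i$ to the cycle of $i'$, and it may be a loop. The space $U_\pi$ is the $V$-valued cycle space of this graph. It is a direct sum over connected components, and a component with $m$ edges and $c$ vertices contributes a space of dimension $2n(m-c+1)$.

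Give such a component the *budget* $n(2m-c)$, and let $\mathcal B$ be the total budget. With $A=L_J\cap U_\pi$,
$$T(\pi)=2^{\dim A-\mathcal B}.$$

*Classifying components.* Three types of component, which we call *neutral*, have $\iota$ equal to their budget.

| Type | Graph | Space | $\iota$ and budget |
|---|---|---|---|
| idle | one edge with distinct ends | $0$ | $0$ |
| swap | one loop | $V$ | $n$ |
| link | two parallel edges $i,j$ between distinct vertices | $\{a_i=a_j\}$ | $2n$ |

Every other component has $\iota$ at least $nm/4$ below its budget. For $m=2$, the other components are two loops at one vertex, a loop with a pendant edge, and a path. Their values of $\iota$ are $2n,n,0$, and their budgets are $3n,2n,n$. For $m\ge3$, we have $\iota\le n\min\{m,2(m-c+1)\}$. The shortfall is then at least
$$n\max\{m-c,\ c-2\}\ge n\lceil(m-2)/2\rceil\ge nm/4 .$$

*Removing good pairs.* Let $J_0\subseteq J$ be the set of good pairs. Each consists of two swaps or one link, and so has budget $2n$. Let $\pi'$ be the restriction of $\pi$ to the remaining registers. Then $A/J_0\subseteq L_{J\setminus J_0}\cap U_{\pi'}$, and Lemma 8(1) gives $\dim(A/J_0)\ge\dim A-2n|J_0|$.

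Hence $T(\pi)\le T(\pi')$, where $\pi'$ is admissible for $J\setminus J_0$ and has the same bad registers. We may therefore assume that $J$ has no good pairs. We now bound $T(\pi)$ in two ways.

*First bound.* Let $M'$ be the matching formed by the links in which both registers are singles. Since $A\subseteq U_{M'}^\perp$,
$$\dim A=\dim(A\cap U_{M'})+\dim(A/M').$$
By (5), the first term is at most $2n|M'|-n|M'|/8$. The space $A/M'$ is isotropic and lies in the sum of the other components, so its dimension is at most their total budget. Thus
$$T(\pi)\le d^{-|M'|/8}.\tag{8}$$

*Second bound.* Let $\beta$ be the number of registers in non-neutral components. Let $J'$ be the set of pairs in $J$ whose registers both lie in neutral components. Put $h=\beta+|J'|$, so that $|J|\le h$.

Consider $\{i,j\}\in J'$. Its registers lie in different components, because a link on $\{i,j\}$ would be either good or inadmissible. The two components are not both swaps, since the pair would be good. They are not both idle, since $\pi$ would be inadmissible.

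Imposing $a_i=a_j$ on the sum of these two components puts its $\iota$ at least $n$ below their combined budget:

- If one is idle, the constrained space is zero and the combined budget is at least $n$.
- Otherwise one is a link, the constrained space has dimension $2n$, and the combined budget is at least $3n$.

Each pair of $J'$ shares a component with at most two other pairs. So we can select at least $|J'|/3$ pairs, no two of which share a component. By additivity of $\iota$,
$$\iota(U_\pi\cap U_J^\perp)\le\mathcal B-n\beta/4-n|J'|/3\le\mathcal B-nh/4 .$$
By Lemma 8(1) and (4), $A\cap U_J^\perp$ has codimension at most $n|J|/8\le nh/8$ in $A$. It is isotropic, so
$$T(\pi)\le d^{-h/8}.\tag{9}$$

*Combining the bounds.* There are $2|J|$ bad registers in the pairs of $J$. A bad single lies in a link with one of those registers, in a non-neutral component, or in a link of $M'$. Therefore
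$$b(\pi)\le2|J|+2|J|+\beta+2|M'|\le7\max\{h,|M'|\}.$$
The stronger of (8) and (9) gives $T(\pi)\le d^{-b(\pi)/56}$. ∎
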